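\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Tr}{Tr}
\def\F{\mathcal{F}}
\def\U{\mathcal{U}}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bone{\mathbf{1}}

\begin{document}
\title{Lyapunov Exponents and Exponential Ergodicity\\ under Adapted Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a controlled diffusion in $\bR^n$ with weakly dissipative drift, bounded uniformly elliptic noise, and coefficients with bounded Lipschitz derivatives. We ask when its law forgets the initial value exponentially fast in total variation, uniformly over all predictable controls. We prove that it does so if the diffusion matrix is uncontrolled, the largest Lyapunov exponent attainable by a control is negative, and the two-point motion can approach the diagonal. If the coefficients are autonomous and the control can shift the drift slightly in every direction, these three conditions are also necessary, and when they hold the best rate equals the rate of synchronisation in $L^1$. We also characterise well-posedness of the infinite horizon adjoint BSDE, and treat controlled diffusion matrices for two restricted classes of controls.
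\end{abstract}

\section{Introduction}

In the strong formulation of ergodic control, a control is a predictable process on a fixed Brownian space, and the same process can be applied from any initial value. A basic question is whether that value is forgotten. Cohen and Fedyashov \cite{CF} study this question for strongly dissipative drifts, and relate it to the infinite horizon adjoint BSDE. Their main result \cite[Theorem 7]{CF} is the estimate
\begin{equation}\label{erg}
|\bE\psi(X^{\tau,x,u}_t)-\bE\psi(X^{\tau,y,u}_t)|\le C(1+|x|^2+|y|^2)e^{-\rho(t-\tau)}\|\psi\|_\infty .
\end{equation}

Their argument uses the Markov property, and in Markovian settings weak dissipativity is known to suffice. Following \cite{DHT}, Hu and Lemonnier \cite{HL} show this for unbounded multiplicative noise. Ma and Zhao \cite{MZ} treat periodic coefficients and Lipschitz feedback controls. Zhao and Zhao \cite{ZZ} treat sublinear semigroups, where one optimises separately for each initial value. Under a general predictable control the state is not Markov, and one cannot recouple the noise without changing the control. We know of no proof of \eqref{erg} in this case. Indeed, Example \ref{exrot} shows that it can fail under the assumptions of \cite{CF}.

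Our aim is to determine when \eqref{erg} holds uniformly over all predictable controls. We assume weak dissipativity, bounded uniformly elliptic noise, and bounded Lipschitz first derivatives of the coefficients. Theorem \ref{main} shows that the following conditions are together sufficient:
\begin{enumerate}[(i)]
\item the diffusion matrix $\sigma\sigma'$ does not depend on the control;
\item the largest Lyapunov exponent $\lambda^*$ attainable by a control is negative;
\item the two-point motion is irreducible, in the sense of Definition \ref{defirr}.
\end{enumerate}
They are also necessary if the coefficients are autonomous and the control can add any small vector to the drift. For an autonomous equation with additive noise and additive control, (i) and (iii) are automatic. We further show that the adjoint BSDE is well posed exactly when the flow contracts exponentially in $L^1$. The results of \cite{CF} and of Orrieri, Tessitore and Veverka \cite{OTV} on this equation concern sufficient conditions of dissipative type.

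For uncontrolled flows, a negative exponent together with accessibility of the diagonal is a familiar route to synchronisation; see Baxendale and Stroock \cite{BS}, Flandoli, Gess and Scheutzow \cite{FGS}, and Newman \cite{New}. There these conditions are not needed for ergodicity of the law. The new point is that, uniformly over adapted controls, they characterise it. Other borrowed ideas are credited where they are used.

Section 2 fixes the setting and Section 3 treats the adjoint equation. Section 4 studies conditions (i)--(iii) and proves the main theorem. Section 5 recovers \eqref{erg} with a controlled diffusion matrix for two classes of controls, one of which contains all deterministic controls. Section 6 gives closing remarks.

\section{Setup}

We first collect the standing assumption, some standard estimates, and the quantities to be compared.

\subsection{The forward dynamics}

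Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\F_t)_{t\ge0}$. A \emph{control} is a predictable process with values in a Polish space $\U$. We write $X^{\tau,x,u}$, or simply $X^x$, for the solution of
\begin{equation}\label{sde}
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t,\qquad X_\tau=x\in\bR^n .
\end{equation}
A prime on a matrix or vector denotes the transpose, and $a=\sigma\sigma'$.

\begin{assumption}\label{ass}
The coefficients are Borel, and there are $K,k,\theta>0$ such that, for all $(t,x,u)$:
\begin{itemize}
\item $\nabla_xb$ and $\nabla_x\sigma$ exist, are bounded by $K$, and are $K$-Lipschitz in $x$;
\item $|b(t,0,u)|+|\sigma(t,x,u)|\le K$ and $a(t,x,u)\ge\theta I$;
\item $\langle b(t,x,u),x\rangle\le K-k|x|^2$ (weak dissipativity).
\end{itemize}
\end{assumption}

This assumption is in force throughout. Compared with \cite{CF}, we ask for global bounds on the derivatives, but we drop the strong dissipativity condition
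\begin{equation}\label{strong}
\langle b(t,x,u)-b(t,y,u),x-y\rangle\le-k|x-y|^2 .
\end{equation}

Given $\tau,x,y,u$, let $\mu^x_t$ be the law of $X^x_t$, and put
\[
\delta_t=X^y_t-X^x_t,\qquad m=1+|x|+|y| .
\]
Both solutions use the \emph{same process} $u$. Let $B_t$ and $S^j_t$ be the Jacobians of $b$ and of the $j$th column of $\sigma$ at $(t,X^x_t,u_t)$. The linearised flow is defined by
\[
d\Phi_{s,t}=B_t\Phi_{s,t}\,dt+\sum_jS^j_t\Phi_{s,t}\,dW^j_t,\qquad\Phi_{s,s}=I,
\]
and $|\Phi|$ is its operator norm. We use the Frobenius norm for $\sigma$, and $\|\mu-\nu\|=\sup_{|\psi|\le1}|\int\psi\,d(\mu-\nu)|$ for measures. Unless we say otherwise, constants do not depend on $\tau,x,y,u$.

\begin{lemma}\label{std}
Let $T=t-\tau$ and $p\ge1$.
\begin{enumerate}[(a)]
\item $\bE|X^x_t|^2\le e^{-2kT}|x|^2+C_0$ and $\bE|X^x_t|^p\le C_p(1+|x|^p)$.
\item If $x\ne y$, then a.s.\ $\delta$ never vanishes. If $\xi$ is the increment over $[\tau,t]$ of $\log|\delta|$, $\log|\Phi_{\tau,\cdot}|$ or $\log(1+|X^x|^2)$, then $\bE e^{p|\xi|}\le C_pe^{C_pT}$. Also $\|\xi\|_{L^2}\le K_1T$ for $T\ge1$.
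\item $\bE|\delta_t-\Phi_{\tau,t}(y-x)|^2\le C_T|y-x|^4$.
\end{enumerate}
The same bounds hold conditionally, starting from a stopping time.
\end{lemma}

\begin{proof}
Part (a) follows from It\^o's formula and weak dissipativity. For (b), the processes $\log|\delta|$, $\log(1+|X^x|^2)$ and $\log|\Phi_{\tau,\cdot}h|$, $h\neq0$, have bounded It\^o coefficients; let $h$ run through a basis. The process in (c) solves the linearised equation with forcing terms bounded by $C|\delta|^2$, so Gr\"onwall's lemma and (b) apply.
\end{proof}

We shall also use the pseudo-Markov property \cite{CTT}. Conditionally on $\F_s$, the solutions after time $s$ are solutions started from their current values under another control, obtained by freezing the Brownian path up to $s$. Hence an estimate valid for all controls and deterministic initial values also holds given $\F_s$, at the current values. We refer to this as \emph{conditioning}.

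\subsection{The problem}

\begin{definition}
The \emph{ergodic rate} $\rho_E$ is the supremum of those $\rho\ge0$ for which there are $C,q$ such that
\[
\|\mu^x_t-\mu^y_t\|\le Cm^qe^{-\rho(t-\tau)}\qquad\text{for all }\tau\le t,\ x,\ y,\ u .
\]
The \emph{synchronisation rate} $\rho_S$ is defined in the same way, with $\bE|\delta_t|$ on the left.
\end{definition}

For $q\ge2$ we have $\min(1,m^qe^{-\rho T})\le m^2e^{-2\rho T/q}$. So $\rho_E>0$ if and only if \eqref{erg} holds with constants $C,\rho>0$ independent of the control. In that case, for a bounded measurable cost $L(t,x)$, the expected total costs from $x$ and $y$ differ by at most $Cm^2$, whatever the horizon and the control.

\begin{definition}
The \emph{maximal Lyapunov exponent} is
\[
\lambda^*=\sup_{R>0}\ \limsup_{T\to\infty}\ \sup_{\tau\ge0,\ |x|\le R,\ u}\ \frac1T\,\bE\log|\Phi_{\tau,\tau+T}|\ \in[-K_1,K_1].
\]
\end{definition}

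\begin{definition}\label{defirr}
The two-point motion is \emph{irreducible} if there is $R_0$ with the following property. For all $\varepsilon,R>0$ there are $T,c>0$ such that
\[
\bP\big(|\delta_t|\le\varepsilon\text{ and }|X^x_t|\le R_0\text{ for some }t\in[\tau,\tau+T]\big)\ge c
\]
for all $\tau$, all $u$ and all $|x|,|y|\le R$.
\end{definition}

For a converse, the control must have some effect on the system.

\begin{definition}
The drift is \emph{steerable} if there are $\eta>0$ and a Borel map $\bar u$ from $\{v\in\bR^n:|v|\le\eta\}$ to $\U$ such that
\[
b(t,x,\bar u(v))=b(t,x,\bar u(0))+v,\qquad a(t,x,\bar u(v))=a(t,x,\bar u(0)).
\]
\end{definition}

\section{The adjoint equation in infinite horizon}

The adjoint BSDE of \cite{CF} is
\begin{equation}\label{adj}
Y_t=Y_T+\int_t^T\Big(B_s'Y_s+\sum_j(S^j_s)'Z^j_s+\ell_s\Big)ds-\int_t^TZ_s\,dW_s,\qquad\tau\le t\le T<\infty,
\end{equation}
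where $\ell_s$ is the gradient of the running cost. We call it \emph{well posed} if there is $C$ such that, for all $\tau,x,u$ and all bounded predictable $\ell$, it has exactly one solution with $Y$ bounded and $Z$ square integrable on bounded intervals, and $\|Y\|_\infty\le C\|\ell\|_\infty$. We will show that this is equivalent to the existence of $C,\rho>0$ with
\begin{equation}\label{L1}
\bE|\delta_t|\le Ce^{-\rho(t-\tau)}|x-y|\qquad\text{for all }\tau\le t,\ x,\ y,\ u.
\end{equation}

\subsection{A one-dimensional illustration}

If $n=1$, or if $\sigma$ does not depend on $x$, then It\^o's formula for $|\delta|$ has no second order term. In these cases \eqref{strong} gives \eqref{L1} with $\rho=k$. However, \eqref{strong} is not necessary.

\begin{example}\label{exwell}
Let $n=d=1$, $\sigma=1$, $\U=[-\frac14,\frac14]$ and $b=b_0(x)+u$, where
\[
b_0=-\frac{F+\frac12F_{xx}}{F_x},\qquad F(x)=x+\tfrac12\arctan2x .
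\]
Assumption \ref{ass} holds, and $b_0$ has slope $+1$ at the origin. The drift of $F(X)$ is $(-F+uF_x)(X)$. Since $1\le F_x\le2$ and $|F_{xx}|\le2$, we have $(-F+uF_x)_x\le-F_x/2$. Solutions keep their order, so $\bE|F(X^y_t)-F(X^x_t)|$ decays at rate $\frac12$. Thus \eqref{L1} holds.
\end{example}

\subsection{The general criterion}

\begin{theorem}\label{thadj}
Under Assumption \ref{ass}, the adjoint equation is well posed if and only if \eqref{L1} holds for some $C,\rho>0$.
\end{theorem}

\begin{proof}
By Lemma \ref{std}(c), \eqref{L1} is equivalent to
\begin{equation}\label{L1lin}
\bE|\Phi_{\tau,t}|\le Ce^{-\rho(t-\tau)}\qquad\text{for all }\tau\le t,\ x,\ u.
\end{equation}
In one direction let $y\to x$; in the other, cut the segment $[x,y]$ into $N$ equal pieces and let $N\to\infty$. Moreover, It\^o's formula for $\langle Y,\Phi_{s,\cdot}h\rangle$ shows that a square integrable solution on $[\tau,T]$ satisfies
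\begin{equation}\label{rep}
Y_s=\bE\Big[\Phi_{s,T}'Y_T+\int_s^T\Phi_{s,t}'\ell_t\,dt\,\Big|\,\F_s\Big].
\end{equation}
Let $(Y^T,Z^T)$ be the solution on $[\tau,T]$ with $Y^T_T=0$.

Assume \eqref{L1lin}. By conditioning, the first term in \eqref{rep} tends to zero as $T\to\infty$ if $Y$ is bounded. This proves uniqueness. Similarly,
\[
|Y^T_s|\le C\|\ell\|_\infty,\qquad|Y^{T_1}_s-Y^T_s|\le C\|\ell\|_\infty e^{-\rho(T-s)}\quad(s\le T\le T_1).
\]
So $Y^T$ converges uniformly on bounded intervals. By the usual $L^2$ estimate $Z^T$ converges too, and the limit is the required solution.

For the converse we follow Datko's argument \cite{Dat}. Fix a unit vector $h$ and take $\ell_t=\bone_{\{t\le T\}}\Phi_{\tau,t}h/|\Phi_{\tau,t}h|$. Extended by zero after $T$, the pair $(Y^T,Z^T)$ solves \eqref{adj}, and $Y^T$ is bounded by \eqref{rep} and Lemma \ref{std}(b). It is therefore the unique bounded solution, and
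\[
\bE\int_\tau^T|\Phi_{\tau,t}h|\,dt=\bE\langle Y^T_\tau,h\rangle\le C .
\]
Thus $g(t)=\bE|\Phi_{\tau,t}|$ satisfies $\int_\tau^\infty g\le C_1$. Since $g(t)\le Cg(s)$ for $0\le t-s\le1$, we get $g\le C_2$, uniformly in $\tau,x,u$. By conditioning, $g(t)\le C_2g(s)$ for all $s\in[\tau,t]$, and so $(t-\tau)g(t)\le C_1C_2$. Hence $g(\tau+2C_1C_2)\le\frac12$, and iteration gives \eqref{L1lin}.
\end{proof}

In particular, the adjoint equation is well posed in Example \ref{exwell}. So \eqref{strong} can be relaxed even in one dimension, contrary to the remark at the end of \cite[Section 3]{CF}.

\section{Structure of the forward process under adapted controls}

We now examine conditions (i), (iii) and (ii) in turn, and then combine them.

\subsection{Strong Feller property}

The Bismut--Elworthy argument of \cite{CF} perturbs the noise, and hence also the control. The next two theorems show what survives.

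\begin{theorem}\label{feller}
Suppose Assumption \ref{ass} holds and $a$ does not depend on $u$. Then, for $\gamma\in(0,1)$ and $t\ge\tau+1$,
\[
\|\mu^x_t-\mu^y_t\|\le C_\gamma\,m\,(\bE|\delta_{t-1}|)^{1-\gamma}.
\]
\end{theorem}

\begin{theorem}\label{rigid}
Suppose Assumption \ref{ass} holds, the coefficients do not depend on time, and $a(z_0,u_1)\ne a(z_0,u_2)$ for some $z_0\in\bR^n$ and $u_1,u_2\in\U$. Then, for $\tau=0$ and all $x\ne y$,
\[
\limsup_{t\to\infty}\ \sup_u\|\mu^x_t-\mu^y_t\|>0 .
\]
\end{theorem}

We need two lemmas. The first is a consequence of the Gaussian bounds for the fundamental solution and its first two derivatives; see \cite{CHXZ,MPZ}.

\begin{lemma}\label{pde}
Let $a(s,z)$ be Borel, symmetric, bounded, uniformly elliptic, and Lipschitz in $z$ uniformly in $s$. For $\psi\in C_b^\infty$ there is a bounded continuous $\varphi$ on $[t-1,t]\times\bR^n$, of class $C^2$ in $z$ for $s<t$, which solves $\partial_s\varphi+\frac12\Tr(a\nabla^2\varphi)=0$ in time-integrated form, with $\varphi(t,\cdot)=\psi$ and
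\[
|\nabla^j\varphi(s,z)|\le C\|\psi\|_\infty(t-s)^{-j/2},\qquad j=1,2 .
\]
Here $C$ depends only on $n$ and the bounds for $a$.
\end{lemma}

The second is a standard tube estimate.

\begin{lemma}\label{tube}
Let $\Xi$ be an It\^o process starting from $0$, with diffusion matrix between $\theta I$ and $K^2I$, and with drift bounded by $A$ while $|\Xi|\le r$. Then
\[
\bP\big(\sup\nolimits_{t\le T}|\Xi_t|<r\big)\ge\exp\big(-C_r(1+A^2)T\big).
\]
\end{lemma}

\begin{proof}
By scaling take $r=1$, and put $N=1-|\Xi|^2$. Before $\Xi$ leaves the ball, the drift of $N^2$ is at least $4\theta-C(1+A)N\ge-c_AN^2$, where $c_A=C'(1+A^2)$. So $e^{c_At}N_t^2$, stopped at the exit time, is a submartingale. It starts at $1$ and vanishes on exit, and $N^2\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{feller}]
Put $\epsilon=\bE|\delta_{t-1}|$. We may assume $\epsilon\le1$, and it suffices to test against $\psi\in C_b^\infty$ with $|\psi|\le1$. It\^o's formula with the function of Lemma \ref{pde} gives
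\[
\bE\psi(X^x_t)=\bE\varphi(t-1,X^x_{t-1})+\int_{t-1}^t\bE\langle b(s,X^x_s,u_s),\nabla\varphi(s,X^x_s)\rangle\,ds,
\]
and likewise for $y$. The first terms differ by at most $C\epsilon$. With $r=t-s$, the two inner products differ by at most
\[
C|\delta_s|r^{-1/2}+C(1+|X^x_s|)\min\big(|\delta_s|r^{-1},r^{-1/2}\big).
\]
The minimum is at most $|\delta_s|^{1-\gamma}r^{-1+\gamma/2}$. By Lemma \ref{std} and H\"older's inequality, $\bE|\delta_s|\le C\epsilon$ and $\bE[(1+|X^x_s|)|\delta_s|^{1-\gamma}]\le C_\gamma m\epsilon^{1-\gamma}$. Integrating over $r\in(0,1)$ gives the claim.
\end{proof}

The next proof uses the volatility to print a fine oscillation on the law, in the spirit of the singular transition probabilities of Fabes and Kenig \cite{FK}.

\begin{proof}[Proof of Theorem \ref{rigid}]
Here constants may depend on $x,y$, but not on $t$. For $\zeta\in\bR^n$ put
\[
g(z)=e^{-\zeta'a(z,u_1)\zeta/2}-e^{-\zeta'a(z,u_2)\zeta/2}.
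\]
There are a ball $O$ around $z_0$, a bounded nonempty open set of vectors $\zeta$, and $c>0$, such that $|g|\ge c$ on $O$ for these $\zeta$. Fix $t\ge1$ and use the constant control $u_1$ up to time $t$. By Lemmas \ref{std}(a) and \ref{tube}, $\bP(X^x_t\in O)\ge c'>0$. Since $\delta_t\ne0$ a.s., Fubini's theorem lets us choose $\zeta$ in our set with $\langle\zeta,\delta_t\rangle\ne0$ a.s.

For real $N\ge1$ let $\psi_N(z)=e^{iN\langle\zeta,z\rangle}$ and $\Theta_N=(g\psi_N)(X^y_t)-(g\psi_N)(X^x_t)$. Then
\[
\bE|\Theta_N|^2=\bE\big[g(X^x_t)^2+g(X^y_t)^2\big]-2\bE\big[g(X^x_t)g(X^y_t)\cos(N\langle\zeta,\delta_t\rangle)\big].
\]
The Ces\`aro mean in $N$ of the last term tends to zero. As $|\Theta_N|\le2$, there are arbitrarily large $N$ with $\bE|\Theta_N|\ge c_1:=c^2c'/4$. For such $N$, one of the four events $\{\pm\operatorname{Re}\Theta_N>0\}$, $\{\pm\operatorname{Im}\Theta_N>0\}$, which we call $A$, satisfies $|\bE[\Theta_N\bone_A]|\ge c_1/4$.

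Let $h=N^{-2}$. If the control takes an $\F_t$-measurable value $\hat u$ on $(t,t+h]$, then $X_{t+h}=X_t+\sigma(X_t,\hat u)(W_{t+h}-W_t)+O(h)$ in $L^1$. Hence
\[
\bE\psi_N(X_{t+h})=\bE\big[\psi_N(X_t)e^{-\zeta'a(X_t,\hat u)\zeta/2}\big]+O(1/N).
\]
Compare the choice $\hat u=u_1$ with the choice that equals $u_2$ on $A$ and $u_1$ elsewhere. The two resulting values of $\int\psi_N\,d(\mu^y_{t+h}-\mu^x_{t+h})$ differ by $\bE[\Theta_N\bone_A]+O(1/N)$. For $N$ large, one of the two controls therefore gives $\|\mu^x_{t+h}-\mu^y_{t+h}\|\ge c_1/10$.
\end{proof}

\subsection{Irreducibility}

When the noise does not depend on the state, it can carry a pair of points to a place where the drift pulls them together. This idea comes from \cite{FGS}.

\begin{proposition}\label{irr}
Suppose Assumption \ref{ass} holds, $\sigma$ does not depend on $x$, and for every $v\ne0$ there is $z$ such that
\begin{equation}\label{mono}
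\Gamma(z,v):=\sup_{t,u}\big\langle b(t,z+v,u)-b(t,z,u),\,v/|v|\big\rangle<0 .
\end{equation}
Then the two-point motion is irreducible. Condition \eqref{mono} holds if $\nabla_xb$ is uniformly negative definite outside a ball. It also holds if $b(t,x,u)=b_0(x)+b_1(t,u)$.
\end{proposition}

\begin{proof}
The path $\delta$ is absolutely continuous, with $|\dot\delta|\le K|\delta|$ and $\frac{d}{dt}|\delta|\le\Gamma(X^x,\delta)$. Fix $\varepsilon,R$. By Lemma \ref{tube}, $|X^x_{\tau+1}|\le1$ with probability bounded below, and always $|\delta_{\tau+1}|\le R_1:=2Re^K$.

The function $\Gamma$ is continuous for $v\ne0$. By compactness there are $\kappa,r\in(0,1)$ and $R_2$ as follows: each $v$ with $\varepsilon\le|v|\le R_1$ has a point $z$, $|z|\le R_2$, such that $\Gamma\le-\kappa$ on the product of the $r$-balls around $z$ and $v$. Choose $h>0$ so that $\delta$, started from such a $v$, moves by at most $r$ in time $h$.

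Suppose $|X^x_s|\le1$ and $\delta_s=v$, with $\varepsilon\le|v|\le R_1$. Consider the path on $[s,s+h]$ which goes linearly from $X^x_s$ to $z$ in time $h_1$, rests at $z$, and goes linearly to $0$ in the final time $h_1$. If $X^x$ stays within $r$ of this path, then $|X^x_{s+h}|\le1$ and
\[
|\delta_{s+h}|\le|\delta_s|+2h_1K(R_1+1)-\kappa(h-2h_1)\le|\delta_s|-\kappa h/2,
\]
provided $h_1$ is a small enough constant. By Lemma \ref{tube}, this has conditional probability bounded below. A bounded number of such steps brings $|\delta|$ below $\varepsilon$, which proves irreducibility with $R_0=1$.

In the first special case take $|z|$ large. In the second, suppose \eqref{mono} fails for some $v$ and all $z$. Summing over $z=0,v,\dots,(N-1)v$ gives $\langle b(t,Nv,u),Nv\rangle\ge-KN|v|$, which contradicts weak dissipativity for large $N$.
\end{proof}

\subsection{The Lyapunov exponent}

The goal of this subsection is the following equivalence. The diffusion matrix may be controlled here.

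\begin{theorem}\label{sync}
Under Assumption \ref{ass}, $\rho_S>0$ if and only if $\lambda^*<0$ and the two-point motion is irreducible. In that case $\rho_S\le-\lambda^*$.
\end{theorem}

We first show that synchronisation forces the linearised flow to contract. One cannot simply let $y\to x$, because the definition of $\rho_S$ contains no factor $|x-y|$.

\begin{lemma}\label{nec}
If $0<\rho<\rho_S$, then $\lambda^*\le-\rho$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda^*$ and $\lambda^+=\max(\lambda,0)$. Fix $R_1>0$, $\alpha\in(0,1)$ and $0<\eta<\alpha/10$, and let $|x|\le R_1$. By Lemma \ref{std}(a) choose $R$ so that $\bP(|X^x_t|>R)\le\eta^2/(2K_1)$ for all $t$. Then choose $T_0\ge1$ so that $\bE\log|\Phi_{s,s+T_0}|\le(\lambda+\eta)T_0$ for all initial times $s$, all controls, and all initial values in the ball of radius $R$.

Let $T=NT_0$, $s_j=jT_0$ and $t_j=\tau+s_j$. Below, $o(1)$ refers to $N\to\infty$ and is uniform in $\tau$, $u$ and $|x|\le R_1$.

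\emph{Step 1: bounds for the linearised flow.} Put $g_j=\log|\Phi_{t_j,t_{j+1}}|$. By conditioning,
\[
\bE[g_j\,|\,\F_{t_j}]\le(\lambda+\eta)T_0+2K_1T_0\bone_{\{|X^x_{t_j}|>R\}} .
\]
By Markov's inequality, the sum of the last terms over $j<N$ exceeds $\eta T$ with probability at most $\eta$. By Doob's $L^2$ inequality, all partial sums of $g_j-\bE[g_j|\F_{t_j}]$ have modulus at most $\eta T/2$, with probability $1-o(1)$. So, with probability at least $1-\eta-o(1)$,
\begin{equation}\label{prod}
|\Phi_{t_i,t_j}|\le Me^{\lambda(s_j-s_i)}\quad(0\le i\le j\le N),\qquad M:=e^{3\eta T}.
\end{equation}

\emph{Step 2: comparison with a nearby solution.} Let $h$ be a unit vector, $\varepsilon=e^{-(\lambda^++\alpha)T}$ and $y=x+\varepsilon h$. Define $r_j$ by $\delta_{t_{j+1}}=\Phi_{t_j,t_{j+1}}\delta_{t_j}+r_j$. By Lemma \ref{std}(c), the choice of $\rho$, and Markov's inequality, with probability $1-o(1)$,
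\begin{equation}\label{rem}
|r_j|\le N|\delta_{t_j}|^2\quad(j<N),\qquad|\delta_{t_N}|\le e^{(\eta-\rho)T}.
\end{equation}
Suppose \eqref{prod} and \eqref{rem} hold. We show by induction that $|\delta_{t_j}|\le2\varepsilon Me^{\lambda s_j}$ for $j\le N$, if $N$ is large. If this is true for all $i<j$, then
\begin{align*}
|\delta_{t_j}-\varepsilon\Phi_{\tau,t_j}h|
&=\Big|\sum_{i<j}\Phi_{t_{i+1},t_j}r_i\Big|
\le4NM^3\varepsilon^2\sum_{i<j}e^{\lambda(s_j-s_{i+1})+2\lambda s_i}\\
&\le C_{T_0}N^2M^3\varepsilon^2e^{\lambda s_j+\lambda^+T}
\le\varepsilon e^{\lambda s_j+(10\eta-\alpha)T}.
\end{align*}
Since $10\eta<\alpha$, this and \eqref{prod} close the induction. Taking $j=N$ in the display gives
\[
|\Phi_{\tau,\tau+T}h|\le e^{(\lambda^++\alpha-\rho+\eta)T}+e^{(\lambda-\alpha+10\eta)T}.
\]

\emph{Step 3: conclusion.} Apply this to a basis of vectors $h$, and put $\nu=\max(\lambda^++\alpha-\rho,\lambda-\alpha)$. Outside an event of probability at most $\eta+o(1)$, we have $T^{-1}\log|\Phi_{\tau,\tau+T}|\le\nu+10\eta+o(1)$. Using the $L^2$ bound of Lemma \ref{std}(b) on that event,
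\[
T^{-1}\bE\log|\Phi_{\tau,\tau+T}|\le\nu+(10+|\nu|)\eta+K_1\sqrt\eta+o(1).
\]
By submultiplicativity the same holds when $T$ is not a multiple of $T_0$. Let $T\to\infty$, then $\eta\to0$, then $R_1\to\infty$. We obtain $\lambda\le\nu$, and hence $\lambda\le\lambda^++\alpha-\rho$. Letting $\alpha\to0$ gives $\min(\lambda,0)\le-\rho$.
\end{proof}

In the other direction, a negative exponent gives contraction near the diagonal, after a change of weight.

\begin{lemma}\label{local}
Suppose $\lambda^*<0$. There are $T_0,\kappa>0$ and $p,\varepsilon_0\in(0,1)$ such that, with $w(x)=(1+|x|^2)^{\kappa T_0}$ and $D_t=|\delta_t|\,w(X^x_t)$,
\[
\bE D^p_{\tau+T_0}\le(1-p/2)D_\tau^p\qquad\text{whenever }|x-y|\le\varepsilon_0 .
\]
\end{lemma}

\begin{proof}
Let $\kappa=|\lambda^*|/(4\log(1+C_0))$. Choose first $R$, and then $T_0\ge\max(1,4/|\lambda^*|)$, so that
\[
\log\Big(\frac{1+C_0}{1+R^2}+e^{-2kT_0}\Big)\le-\frac{K_1+1}{\kappa}
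\]
and $\bE\log|\Phi_{\tau,\tau+T_0}|\le\lambda^*T_0/2$ for $|x|\le R$. Put $\Psi=|\Phi_{\tau,\tau+T_0}|\,w(X^x_{\tau+T_0})/w(x)$. By Jensen's inequality and Lemma \ref{std}(a),
\[
\bE\log\Psi\le\bE\log|\Phi_{\tau,\tau+T_0}|+\kappa T_0\log\frac{1+C_0+e^{-2kT_0}|x|^2}{1+|x|^2}.
\]
This is at most $\lambda^*T_0/4$ if $|x|\le R$, and at most $-T_0$ otherwise. So $\bE\log\Psi\le-1$ for every $x$.

For $p\le1$ we have $e^{p\xi}\le1+p\xi+p^2e^{2|\xi|}$. With Lemma \ref{std}(b), this gives $\bE\Psi^p\le1-p+Cp^2\le1-3p/4$ for a small fixed $p$. Finally, for $x\neq y$,
\[
\frac{D_{\tau+T_0}}{D_\tau}\le\Psi+\frac{|\delta_{\tau+T_0}-\Phi_{\tau,\tau+T_0}(y-x)|}{|y-x|}\cdot\frac{w(X^x_{\tau+T_0})}{w(x)}.
\]
By Lemma \ref{std}(b),(c), the last term has expectation at most $C|y-x|$. Hence $\bE(D_{\tau+T_0}/D_\tau)^p\le1-3p/4+C|y-x|^p$, and we take $\varepsilon_0$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sync}]
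Suppose $\rho_S>0$. Lemma \ref{nec} gives $\lambda^*\le-\rho_S$. For $|x|,|y|\le R$ and $T$ large, each of the events $\{|\delta_{\tau+T}|\le\varepsilon\}$ and $\{|X^x_{\tau+T}|^2\le4(1+C_0)\}$ has probability at least $\frac34$. So the two-point motion is irreducible.

For the converse we adapt the weak Harris argument of Hairer, Mattingly and Scheutzow \cite{HMS}. In the notation of Lemma \ref{local}, put
\[
G_t=\min\{1,(D_t/\varepsilon_0)^p\},\qquad V_t=|X^x_t|^2+|X^y_t|^2 .
\]
If $G_\tau<1$, then $|x-y|<\varepsilon_0$, and so $\bE G_{\tau+T_0}\le(1-p/2)G_\tau$. If $G_\tau=1$, then trivially $\bE G_{\tau+T_0}\le G_\tau$. By conditioning, $G$ is a supermartingale along the grid $\tau+T_0\mathbb N$.

Let $S$ be the first time at which $|\delta|\le\varepsilon$ and $|X^x|\le R_0$, and let $S_1$ be the first grid time not before $S$. By Lemma \ref{std}(b), $\bE[G_{S_1}|\F_S]\le C\varepsilon^p$ on $\{S<\infty\}$. Fix $\varepsilon$ so that this is at most $\frac12$. By irreducibility there are $c>0$ and a multiple $T$ of $T_0$, with $e^{-2kT}\le\frac14$, such that $\bP(S\le\tau+T)\ge c$ whenever $V_\tau\le8C_0$. Optional sampling then gives $\bE G_{\tau+T}\le1-c/2$. Considering the cases $G_\tau<1$ and $G_\tau=1$, we find
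\[
\bE G_{\tau+T}\le(1-\gamma)G_\tau\quad\text{if }V_\tau\le8C_0,\qquad\gamma:=\tfrac12\min(p,c).
\]

We also have $\bE V_{\tau+T}\le V_\tau/4+2C_0$. Choose $\beta>0$ with $(1-\gamma)(1+2\beta C_0)<1$, and let $H=(G(1+\beta V))^{1/2}$. By Cauchy--Schwarz,
\[
(\bE H_{\tau+T})^2\le H_\tau^2\times
\begin{cases}
(1-\gamma)(1+2\beta C_0),&V_\tau\le8C_0,\\
(1+4\beta C_0)/(1+8\beta C_0),&V_\tau>8C_0 .
\end{cases}
\]
Both factors are less than one. Since $|\delta|\wedge1\le H$ and $H_\tau\le Cm$, conditioning gives $\bE(|\delta_{\tau+jT}|\wedge1)\le Cm\,\vartheta^j$ for some $\vartheta<1$. Now $|\delta|\le(|\delta|\wedge1)^{1/2}(1+|\delta|)$, so $\bE|\delta_{\tau+jT}|\le Cm^{3/2}\vartheta^{j/2}$ by Lemma \ref{std}(a). Lemma \ref{std}(b) covers the intermediate times.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{main}
Suppose Assumption \ref{ass} holds, and consider the conditions
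\begin{enumerate}[(i)]
\item $a(t,x,u)$ does not depend on $u$;
\item $\lambda^*<0$;
\item the two-point motion is irreducible.
\end{enumerate}
If (i)--(iii) hold, then $\rho_E\ge\rho_S>0$. In particular, there are $C,\rho>0$ such that \eqref{erg} holds for all predictable controls $u$, all bounded Borel $\psi$, all $x,y$ and all $\tau\le t$.

Suppose in addition that the coefficients do not depend on time and the drift is steerable. Then such constants exist if and only if (i)--(iii) hold, and in that case
\[
\rho_E=\rho_S\le-\lambda^* .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{sync}, (ii) and (iii) give $\rho_S>0$. Under (i), Theorem \ref{feller} gives $\rho_E\ge(1-\gamma)\rho_S$ for every $\gamma\in(0,1)$. This proves the first part.

For the second part, Theorem \ref{rigid} shows that $\rho_E>0$ implies (i). By Theorem \ref{sync}, it remains to prove that $\rho_S\ge\rho_E$ when the drift is steerable.

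Fix $u$, $x\ne y$ and $t\ge\tau$. After time $t$, replace $u$ by $\bar u(v)$, where $v=\eta\delta_t/|\delta_t|$. This gives another control and does not change $\delta_t$. Put
\[
\psi(z)=\tfrac12|z|^2,\qquad f_s(z)=\langle b(s,z,\bar u(0)),z\rangle+\tfrac12\Tr a(s,z,\bar u(0)),
\]
and write $\Delta_s(f)=\int f\,d(\mu^y_s-\mu^x_s)$ for the new control. It\^o's formula gives
\begin{equation}\label{steer}
\int_t^{t+h}\bE\langle v,\delta_s\rangle\,ds=\Delta_{t+h}(\psi)-\Delta_t(\psi)-\int_t^{t+h}\Delta_s(f_s)\,ds .
\end{equation}
Since $v$ is $\F_t$-measurable and $b$ is Lipschitz, $\bE\langle v,\delta_s\rangle\ge\eta(1-Ch)\bE|\delta_t|$ for $t\le s\le t+h\le t+1$. Fix $h$ with $Ch\le\frac12$.

The functions $\psi$ and $f_s$ are deterministic and of quadratic growth. For such a function $f$, H\"older's inequality and Lemma \ref{std}(a) give
\[
|\Delta_s(f)|\le\Big(\int|f|^{1/\gamma}d(\mu^x_s+\mu^y_s)\Big)^\gamma\|\mu^x_s-\mu^y_s\|^{1-\gamma}\le C_\gamma m^2\|\mu^x_s-\mu^y_s\|^{1-\gamma}.
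\]
So, for $0<\rho<\rho_E$, \eqref{steer} yields $\bE|\delta_t|\le Cm^{2+q}e^{-(1-\gamma)\rho(t-\tau)}$. As $\gamma$ and $\rho$ are arbitrary, $\rho_S\ge\rho_E$.
\end{proof}

With Proposition \ref{irr}, the criterion reduces to the sign of one number in the additive case.

\begin{corollary}
Let $dX_t=(b_0(X_t)+u_t)\,dt+\sigma\,dW_t$ satisfy Assumption \ref{ass}, with $\sigma$ constant and $\U\subset\bR^n$ compact with nonempty interior. Then \eqref{erg} holds uniformly over all controls if and only if $\lambda^*<0$.
\end{corollary}

\begin{remark}
Suppose (i) holds. By Theorems \ref{thadj} and \ref{feller}, well-posedness of the adjoint equation implies \eqref{erg} uniformly over all controls. If \eqref{strong} holds, and either $n=1$ or $\sigma$ does not depend on $x$, then $\rho_E\ge k$. The Ornstein--Uhlenbeck process shows that this rate cannot be improved.
\end{remark}

We end this section with three examples which separate the conditions above.

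\begin{example}[Strong dissipativity is not sufficient]\label{exrot}
Let $n=d=3$ and $u=(e,v)$, with $|e|=1$ and $|v|\le1$. Let $b=-x+v$, and let $\sigma(x,u)$ be the rotation about $e$ through the angle $\frac\pi2\langle e,x\rangle$. Then $a=I$, and Assumption \ref{ass} and \eqref{strong} hold. So do the assumptions of \cite{CF} on the dynamics, after a measurable parametrisation of $\U$ by a Euclidean space.

Take $|x-y|=2$, and solve the equations for $(X^x,X^y)$ with $e_t=v_t=\delta_t/|\delta_t|$. This system is locally Lipschitz off the diagonal. Both rotations fix $e_t$, so $|\delta|^2$ has no martingale part, and
\[
d|\delta_t|^2=\big(-2|\delta_t|^2+8\sin^2(\pi|\delta_t|/4)\big)\,dt .
\]
Hence $|\delta_t|=2$ for all $t$, and we have defined a control. The function $g(t)=\bE|X^y_t|^2-\bE|X^x_t|^2$ satisfies $\dot g=-2g+4$, so $g(t)\to2$. As fourth moments are bounded, $\|\mu^x_t-\mu^y_t\|$ does not tend to zero. Thus \eqref{erg} fails for this single control. By Theorem \ref{thadj}, the adjoint equation is not well posed either.
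\end{example}

\begin{example}[Irreducibility is not redundant]
Let $n=1$, $d=2$, $\U=\bR$, $b=-x+\frac\pi2\sin(x+u)$ and $\sigma=(\cos2x,\sin2x)$. Then $a=1$, and the drift of $\log|\Phi|$ is at most $-1+\frac\pi2-2<0$. So (i) and (ii) hold. But for $y=x+\pi$, the control $u_t=-\frac\pi2-X^x_t$ gives $\delta_t=\pi$ for all $t$.
\end{example}

\begin{example}[Ergodicity without a well-posed adjoint]
Let $n=d=1$, $\sigma=1$, $\U=\bR$ and $b=-x+N^{-1}g(x)\sin(Nx+u)$. Here $0\le g\le A^3$ is smooth, equals $A^3$ on $[A-1,A+1]$, and vanishes off $[A-2,A+2]$. We take $N\ge4\sup(g+|g_x|)$.

Then $|b+x|\le\frac14$ and $b_x\le-\frac34+g$. Fourth moments are eventually bounded by an absolute constant, so $\lambda^*\le-\frac34+C/A<0$ for large $A$. By Proposition \ref{irr} and Theorem \ref{main}, \eqref{erg} holds uniformly over all controls.

On the other hand, take $x=A$ and $u_t=-NX_t$. Then $X$ is an Ornstein--Uhlenbeck process and $B_t=-1+g(X_t)$. Lemma \ref{tube} gives $\bE\Phi_{0,T}\ge\exp((A^3-1-CA^2)T)$, so \eqref{L1lin} fails for large $A$.
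\end{example}

\section{Connection to restricted classes of controls}

The controls in Theorem \ref{rigid} observe all the noise and react abruptly. We now show that, if either ability is removed, the diffusion matrix may be controlled.

The first result uses the one-step approximation of Fournier and Printems \cite{FP}, as developed in \cite{DR,BC}.

\begin{proposition}
Suppose Assumption \ref{ass} and conditions (ii), (iii) hold, and $\sigma$ is Lipschitz in $u$, uniformly in $(t,x)$. Fix $A>0$ and $\alpha\in(0,\frac12]$. Then \eqref{erg} holds uniformly over all controls with $\bE\operatorname{dist}(u_s,u_t)^2\le A|t-s|^{2\alpha}$.
\end{proposition}

\begin{proof}
Let $t\ge\tau+1$ and $\varepsilon\le1$, and put
\[
\hat X=X_{t-\varepsilon}+\int_{t-\varepsilon}^t\sigma(s,X_{t-\varepsilon},u_{t-\varepsilon})\,dW_s .
\]
Then $\bE|X_t-\hat X|\le Cm\varepsilon^{1/2+\alpha}$. Given $\F_{t-\varepsilon}$, the vector $\hat X$ is Gaussian with covariance at least $\theta\varepsilon I$. Let $Q_r$ be the heat semigroup, and let $\psi$ be smooth with $|\psi|\le1$. Then
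\[
|\bE\,\partial_rQ_r\psi(X_t)|\le Cmr^{-3/2}\varepsilon^{1/2+\alpha}+C\varepsilon^{-1}.
\]
For $r\le1$ take $\varepsilon=r^\beta$ with $\beta=3/(3+2\alpha)<1$, so that the right side is at most $Cmr^{-\beta}$. Integrating in $r$, and using $|\nabla Q_r\psi|\le Cr^{-1/2}$, we get
\[
\|\mu^x_t-\mu^y_t\|\le Cmr^{1-\beta}+Cr^{-1/2}\,\bE|\delta_t| .
\]
By Theorem \ref{sync} we can choose $0<\rho<\rho_S$. Taking $r=e^{-\rho(t-\tau)}$ completes the proof.
\end{proof}

The second result needs none of (i)--(iii). When $W^1$ is absent it covers deterministic controls, that is, the Markov case of \cite{CF}. The proof is a variant of the couplings in \cite{LR,EGZ}.

\begin{proposition}
Suppose Assumption \ref{ass} holds. Split $W=(W^1,W^2)$ and $\sigma=(\sigma_1,\sigma_2)$, and suppose $\sigma_2\sigma_2'\ge\theta I$. Then \eqref{erg} holds uniformly over all controls that are predictable in the filtration of $W^1$.
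\end{proposition}

\begin{proof}
Adjoin an independent scalar Brownian motion $W^0$. Let $\tilde X$ solve \eqref{sde} from $y$, with $W^2$ replaced by $\tilde W^2$, where
\[
d\tilde W^2=(I-gg')\,dW^2+g\,dW^0
\]
until the meeting time $S$ of $\tilde X$ and $X^x$, and $d\tilde W^2=dW^2$ at other times. Here
\[
r=|\tilde X-X^x|,\qquad e=(\tilde X-X^x)/r,\qquad\xi=\sigma_2'(\sigma_2\sigma_2')^{-1}e,\qquad g=\xi/|\xi|,
\]
with $\sigma_2$ evaluated at $(t,\tilde X_t,u_t)$. The coefficients are locally Lipschitz off the diagonal, so $\tilde X$ is well defined. By L\'evy's theorem $(W^1,\tilde W^2)$ is a Brownian motion. Since $u$ is a functional of $W^1$, pathwise uniqueness shows that $\tilde X_t$ has law $\mu^y_t$, and that $\tilde X=X^x$ after $S$.

Before $S$, the martingale part of $\tilde X-X^x$ is
\[
\big(\sigma(t,\tilde X,u)-\sigma(t,X^x,u)\big)\,dW+|\xi|^{-1}e\,(dW^0-g'dW^2),\qquad|\xi|^{-2}\ge\theta .
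\]
The second term is radial. So $r$ has drift at most $K_2r$, for a constant $K_2>0$, and quadratic variation of rate at least $\theta$. The drift of $V=|X^x|^2+|\tilde X|^2$ is at most $K_3-2kV$.

Choose $R$ with $kR^2/2\ge K_3+1$, so that $r\ge R$ implies $kV\ge K_3+1$. Let $f(r)=1-e^{-\beta(r\wedge R)}$ with $\beta=4K_2R/\theta$. On $\{r<R\}$ the drift of $f(r)$ is at most $-c_1$, where $c_1=\beta K_2Re^{-\beta R}$. On $\{r>R\}$ it is zero, and the local time term at $R$ is nonpositive by concavity.

Put $H=1+f(r)+\epsilon V$ with $\epsilon=c_1/(1+K_3)$. Before $S$, its drift is at most $-\epsilon(1+kV)\le-\rho H$ for some $\rho>0$. Therefore
\[
\|\mu^x_t-\mu^y_t\|\le2\,\bP(S>t)\le2H_\tau e^{-\rho(t-\tau)}.\qedhere
\]
\end{proof}

\section{Conclusion}

Under Assumption \ref{ass}, the adjoint equation and ergodicity are governed by different features of the linearised flow. The adjoint equation is well posed exactly when the first moment of that flow decays exponentially, uniformly in the initial data and the control. For autonomous systems with steerable drift, uniform exponential ergodicity holds exactly when the maximal Lyapunov exponent is negative, the two-point motion is irreducible, and the diffusion matrix is uncontrolled. Strong dissipativity is neither necessary nor sufficient for either property. We have not treated degenerate or unbounded noise, and it would be interesting to know the corresponding criterion in the hypoelliptic case.

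\end{document}
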